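# A Short Proof of the Equivalence of Max-Product and LP Relaxation for Weighted Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sanghavi, Malioutov and Willsky proved that max-product belief propagation finds the max-weight matching of a general graph exactly when the linear programming (LP) relaxation has no fractional optimum. Their result bounds the convergence time, and its converse constrains the estimates at odd and even times. We derive both parts from one pair of inequalities comparing the messages with LP dual variables. The inequalities follow by inspecting a single update at a single node. No computation trees, alternating paths or graph covers are used. The proof also halves the bound on the convergence time, and the new bound is attained on paths of odd length. The argument extends to weighted b-matching and r-edge-cover.**

***Index Terms*—Belief propagation, complementary slackness, linear programming, matching, message passing.**

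## I. Introduction

Max-product belief propagation is exact on trees, but on a graph with cycles it may fail to settle or may settle on a wrong answer. Weighted matching is one of the few problems for which its behavior is understood on every instance. Sanghavi, Malioutov and Willsky [1] characterized that behavior through the LP relaxation:

- When no LP optimum is fractional, all estimates are correct after time $2w_{\max}/c$. Here $w_{\max}$ is the largest weight, and $c$ is the least rate at which the objective drops away from the optimum (Theorem 1).
- An edge with positive mass at some LP optimum is never rejected at an odd time, and an edge with mass below one at some LP optimum is never accepted at an even time (Theorem 2). A fractional optimum therefore makes max-product fail (Corollary 1).

The proof in [1] interprets the estimates as optimal matchings on a computation tree. It builds an alternating path in that tree, projects the path to a perturbation of the LP optimum, and checks feasibility by cases on where the path ends. This is done once for convergence and once for each parity of the converse.

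We work with the messages themselves. LP duality assigns a price to each node. We record how far a message can exceed its sender's price on edges of positive mass, and how far it can fall short on edges of mass below one. Calling these numbers $u_t$ and $\ell_t$, and writing $z_+=\max(z,0)$, the update rule gives

$$u_{t+1}\le(\ell_t-\gamma)_+,\qquad \ell_{t+1}\le(u_t-\gamma)_+ .$$

One may always take $\gamma=0$. Then $0=u_1=\ell_2=u_3=\cdots$, which yields Theorem 2. When no optimum is fractional one may take $\gamma=c$. Then the larger of the two numbers drops by at least $c$ per round until it vanishes, which yields Theorem 1.

Section II discusses earlier proofs. Sections III and IV describe the LP and the algorithm. Section V states and proves the main results, and Section VI extends them. Section VII verifies the standard scalar form of the updates.

## II. Related Work

Bayati, Shah and Sharma [2] proved convergence on bipartite graphs with a unique optimum, using alternating paths in the computation tree. Huang and Jebara [3] extended this to bipartite b-matching. Besides the primal argument of [1], two approaches are known for general graphs.

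The first uses dual variables and is the closest to ours. Sanghavi [4] proves convergence by summing the complementary slackness conditions along an alternating path in the computation tree. His time bound is expressed through a dual slack. His converse assumes unique optima and needs a separate structural argument about blossoms. Bayati, Borgs, Chayes and Zecchina [5, Sec. 8] also give a convergence proof with dual variables and computation trees. The idea that accumulated dual slack overcomes a bounded initial error comes from these papers.

The second approach uses graph covers. In [5], convergence is reduced to the theorems of [2] and [3] through the bipartite double cover. Even and Halabi [6] use lifts of large girth, together with dynamic programming on computation trees, to treat both directions. Their converse holds for general packing and covering programs. Park and Shin [7] prove convergence for a wider class of LPs. We do not attempt that generality.

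Several of our ingredients are also known. The scalar recursion is that of [1, Sec. VII], and a version of it is central to Aldous's work on random assignment [8]. Its order-reversing property is a familiar tool for such recursions (see, e.g., [9]). Fixed points of a related bargaining recursion are linked to dual optima in [10]. The stability of a unique LP optimum under changes of the objective is classical [11]. Our prices with a margin resemble the $\epsilon$-complementary slackness of auction algorithms [12], with the conditions tightened instead of relaxed.

To our knowledge, the new step is the one-round comparison of messages with prices in Lemma 3. It replaces the tree and path arguments and gives both directions at once.

## III. Weighted Matching and its LP Relaxation

Let $G=(V,E)$ be a finite simple graph with $E\neq\emptyset$ and weights $w_e\ge0$. Write $E_i$ for the edges at node $i$ and $\mathcal N(i)$ for its neighbors. The relaxation of weighted matching is

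$$\mathsf{LP}:\quad \max_{x\in\mathcal P} w'x,\qquad \mathcal P=\Big\{x\ge 0:\ \sum_{e\in E_i}x_e\le1\ \text{ for all } i\in V\Big\}.$$

The integral points of $\mathcal P$ are the matchings. An optimum is *fractional* if it is not integral.

Suppose no optimum is fractional. Then the optimum $x^*$ is unique, because the midpoint of two distinct integral optima would be fractional. With $|\cdot|$ the $\ell_1$-norm, define as in [1]

$$c=\inf_{x\in\mathcal P\setminus\{x^*\}}\frac{w'(x^*-x)}{|x^*-x|}. \tag{1}$$

This constant is positive. Indeed, let $c_0>0$ be the minimum of the ratio over the finitely many vertices of $\mathcal P$ other than $x^*$. The concave function $w'(x^*-x)-c_0|x^*-x|$ is nonnegative at every vertex, and hence on $\mathcal P$. So $c=c_0$.

The one theorem we import is LP duality with complementary slackness [13, Ch. 7], in the following form.

*Complementary slackness:* Let $v\in\mathbb R^E$, and let $x^*$ maximize $v'x$ over $\mathcal P$. Then there is a vector $y\ge0$ in $\mathbb R^V$ such that $v_{ij}\le y_i+y_j$ on every edge, with equality if $x^*_{ij}>0$, and such that $\sum_{e\in E_i}x^*_e=1$ if $y_i>0$.

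*Lemma 1:* Let $x^*$ be an optimum of $\mathsf{LP}$. Suppose either that $\gamma=0$, or that no optimum is fractional and $\gamma=c$. Then there are *prices* $y_i\ge0$ such that

$$x^*_{ij}>0\ \Longrightarrow\ w_{ij}\ge y_i+y_j+\gamma, \tag{2}$$

$$x^*_{ij}<1\ \Longrightarrow\ w_{ij}\le y_i+y_j-\gamma, \tag{3}$$

$$y_i>0\ \Longrightarrow\ \sum_{e\in E_i}x^*_e=1. \tag{4}$$

*Proof:* For $\gamma=0$, apply complementary slackness to $v=w$. For $\gamma=c$, put $v_e=w_e-c$ if $x^*_e=1$, and $v_e=w_e+c$ if $x^*_e=0$. By (1), every $x\in\mathcal P$ satisfies

$$v'(x^*-x)=w'(x^*-x)-c\,|x^*-x|\ge0 .$$

So $x^*$ maximizes $v'x$, and we apply complementary slackness to $v$. ■

## IV. Max-Product for Weighted Matching

Let $\psi_i(x_{E_i})$ be the indicator of the constraint $\sum_{e\in E_i}x_e\le1$. The max-weight matchings are the modes of

$$p(x)\propto\prod_{i\in V}\psi_i(x_{E_i})\prod_{e\in E}\exp(w_ex_e),\qquad x\in\{0,1\}^E.$$

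The algorithm of [1] is max-product on this factorization. Below, $e=(i,j)$.

**Max-Product for Weighted Matching**

- **(INIT)** At time $t=1$, every $m^1_{i\to e}[x_e]$ equals 1.
- **(ITER)** One round consists of the updates
$$m^t_{e\to i}[x_e]=\exp(w_ex_e)\,m^t_{j\to e}[x_e],$$
$$m^{t+1}_{i\to e}[x_e]=\max_{x_{E_i\setminus e}}\ \psi_i(x_{E_i})\prod_{f\in E_i\setminus e}m^t_{f\to i}[x_f].$$
- **(ESTIM)** The beliefs are $n^t_e[x_e]=\exp(w_ex_e)\,m^t_{i\to e}[x_e]\,m^t_{j\to e}[x_e]$. The estimate $\hat x^t_e$ is $1$, $0$ or $?$ according as $\lambda^t_e=\log(n^t_e[1]/n^t_e[0])$ is positive, negative or zero.

Only ratios of messages matter. Taking logarithms gives the following form, which is checked in Section VII.

*Lemma 2:* Put $a^t_{i\to j}=\log(m^t_{i\to e}[0]/m^t_{i\to e}[1])$. Then $a^1_{i\to j}=0$ and

$$a^{t+1}_{i\to j}=\max_{k\in\mathcal N(i)\setminus j}\big(w_{ik}-a^t_{k\to i}\big)_+, \tag{5}$$

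$$\lambda^t_{ij}=w_{ij}-a^t_{i\to j}-a^t_{j\to i}, \tag{6}$$

where an empty maximum is 0.

*Remark:* We count time as the proofs and examples of [1] do, so that $\hat x^1_e$ depends on $w_e$ alone. The parities in Theorem 2, there and here, refer to this clock. The algorithm listings in [1] index the same estimates differently. Step $s$ in its Section VII is our time $s+1$, and step $s$ in its Section IV is our time $\lfloor s/2\rfloor+1$. Both exceed $s/2$, so Theorem 1 below gives correctness for $s>2w_{\max}/c$ under those conventions too.

## V. Main Results

The following are Theorems 1 and 2 of [1], the first with a smaller time bound.

*Theorem 1:* Suppose $\mathsf{LP}$ has no fractional optimum, and let $x^*$ be its optimum, the max-weight matching. Then $\hat x^t=x^*$ at every time $t\ge1$ with

$$t>\frac{w_{\max}}{c}-\frac12,$$

where $w_{\max}=\max_e w_e$. In particular, this holds for all $t>2w_{\max}/c$.

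*Example 1 (The Bound Is Attained):* Take the path on nodes $0,\dots,n$, with $n\ge3$ odd and unit weights. It is bipartite, so the vertices of $\mathcal P$ are matchings. Compared with the perfect matching, any other matching loses at least 1 in weight and lies at distance at most $n$. The complementary matching attains both values. Hence $c=1/n$, and Theorem 1 applies from $t=n$ onward. On the other hand, $a^{t+1}_{i\to i-1}=1-a^t_{i+1\to i}$ for $0<i<n$. Using this $n-2$ times gives $a^{n-1}_{1\to0}=1$, while $a^{n-1}_{0\to1}=0$. So the estimate for edge $(0,1)$ at time $n-1$ is $?$. ■

*Theorem 2:* Let $x^*$ be any optimum of $\mathsf{LP}$ and let $e$ be any edge.

1) If $x^*_e>0$, then $\hat x^t_e\in\{1,?\}$ for every odd $t$.
2) If $x^*_e<1$, then $\hat x^t_e\in\{0,?\}$ for every even $t$.

Both parts apply to an edge of fractional mass, which gives the converse of Theorem 1.

*Corollary 1:* If $0<x^*_e<1$ at some optimum, then $\hat x^t_e$ either changes infinitely often or is eventually always $?$.

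### A. Comparing Messages with Prices

Fix $x^*$, $\gamma$ and $y$ as in Lemma 1. Let $u_t$ and $\ell_t$ be the smallest nonnegative numbers such that, for all ordered pairs of neighbors $i,j$,

$$\begin{aligned}
x^*_{ij}>0\ &\Longrightarrow\ a^t_{i\to j}\le y_i+u_t,\\
x^*_{ij}<1\ &\Longrightarrow\ a^t_{i\to j}\ge y_i-\ell_t .
\end{aligned} \tag{7}$$

Since $a^1=0$ and $y\ge0$, we have $u_1=0$ and $\ell_1\le\max_i y_i$. Substituting (2), (3) and (7) into (6) gives

$$\begin{aligned}
x^*_e>0\ &\Longrightarrow\ \lambda^t_e\ge\gamma-2u_t,\\
x^*_e<1\ &\Longrightarrow\ \lambda^t_e\le2\ell_t-\gamma .
\end{aligned} \tag{8}$$

*Lemma 3:* For all $t\ge1$,

$$u_{t+1}\le(\ell_t-\gamma)_+\qquad\text{and}\qquad\ell_{t+1}\le(u_t-\gamma)_+ .$$

*Proof:* Let $x^*_{ij}>0$. By feasibility, *every* other edge $(i,k)$ at $i$ has $x^*_{ik}<1$. For such an edge, (3) and (7) give

$$w_{ik}-a^t_{k\to i}\le(y_i+y_k-\gamma)-(y_k-\ell_t)=y_i+(\ell_t-\gamma). \tag{9}$$

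As $y_i\ge0$, it follows from (5) that $a^{t+1}_{i\to j}\le y_i+(\ell_t-\gamma)_+$.

Now let $x^*_{ij}<1$. If $y_i=0$, then $a^{t+1}_{i\to j}\ge0=y_i$. Otherwise, by (4), *some* other edge $(i,k)$ at $i$ has $x^*_{ik}>0$. For such an edge, (2) and (7) give

$$w_{ik}-a^t_{k\to i}\ge(y_i+y_k+\gamma)-(y_k+u_t)=y_i-(u_t-\gamma). \tag{10}$$

In either case, it follows from (5) that $a^{t+1}_{i\to j}\ge y_i-(u_t-\gamma)_+$. ■

### B. Proof of Theorem 1

Take $\gamma=c$. By (4), a node with $y_i>0$ lies on an edge of positive mass, so $y_i\le w_{\max}-c$ by (2). Thus $u_1,\ell_1\le(w_{\max}-c)_+$, and by Lemma 3 and induction,

$$u_t,\ \ell_t\le(w_{\max}-tc)_+ .$$

For $t>w_{\max}/c-1/2$, the right side is less than $c/2$. Then (8) gives $\lambda^t_e>0$ where $x^*_e=1$, and $\lambda^t_e<0$ where $x^*_e=0$. ■

### C. Proof of Theorem 2

Take $\gamma=0$. Lemma 3 gives

$$0=u_1\ge\ell_2\ge u_3\ge\ell_4\ge\cdots\ge0 .$$

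By (8), $\lambda^t_e\ge0$ if $x^*_e>0$ and $t$ is odd, and $\lambda^t_e\le0$ if $x^*_e<1$ and $t$ is even. ■

## VI. Extensions

Two related problems are also treated in [1]. For both, we assume that edges whose value is forced by a single node constraint have been fixed and removed beforehand.

### A. Weighted b-Matching

Given integers $b_i\ge1$, let $\mathcal P$ be defined by $0\le x_e\le1$ and $\sum_{e\in E_i}x_e\le b_i$, and change $\psi_i$ accordingly. The maximum in (5) becomes the $b_i$-th largest entry of the same list, padded with zeros (Section VII).

*Theorem 3:* Theorems 1 and 2 hold for b-matching, with $c$ defined by (1) on this polytope.

*Proof:* Complementary slackness now also supplies multipliers $z_e\ge0$ for the constraints $x_e\le1$. They vanish where $x^*_e<1$, and $v_{ij}\le y_i+y_j+z_{ij}$ holds with equality where $x^*_{ij}>0$. Lemma 1 follows as before, with $b_i$ in place of 1 in (4).

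In Lemma 3 only the counting changes. If $x^*_{ij}>0$, at most $b_i-1$ other edges at $i$ have mass 1, and the rest satisfy (9). So the $b_i$-th largest entry is at most $y_i+(\ell_t-\gamma)_+$.

If $x^*_{ij}<1$ and $y_i>0$, the other edges at $i$ have total mass above $b_i-1$. At least $b_i$ of them therefore have positive mass and satisfy (10). So the $b_i$-th largest entry is at least $y_i-(u_t-\gamma)_+$. The remaining steps are unchanged. ■

### B. Weighted r-Edge-Cover

Let $d_i$ be the degree of $i$, and let $0\le r_i<d_i$ be integers. The relaxation minimizes $w'x$ subject to $0\le x_e\le1$ and $\sum_{e\in E_i}x_e\ge r_i$. Max-product uses the indicators of these node constraints and the edge factors $\exp(-w_ex_e)$. Define $c$ by (1) with numerator $w'(x-x^*)$.

*Theorem 4:* Theorem 1 holds for r-edge-cover. Theorem 2 holds with "odd" and "even" exchanged.

*Proof:* Following [1], substitute $1-x_e$ for $x_e$. This gives the b-matching LP with $b_i=d_i-r_i$ and the same $c$. It also gives the b-matching factors, up to positive constants, and preserves the initial messages. The two runs of max-product thus agree with 0 and 1 interchanged. Now apply Theorem 3. ■

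*Remark:* Theorem 6 of [1] is printed without the exchange of parities. On the present clock the exchange is necessary, since with positive weights every cover estimate at time 1 is 0. It also appears in [6, Thms. 4 and 7].

## VII. Protocol Simplification

It remains to verify the scalar updates. We do so for any capacities $b_i\ge1$, matching being the case $b_i=1$.

*Proof of Lemma 2:* All messages are positive by induction, because $\psi_i$ always allows the variables other than $x_e$ to be zero. For an edge $f=(i,k)$, the first update gives

$$\log\frac{m^t_{f\to i}[1]}{m^t_{f\to i}[0]}=w_{ik}-a^t_{k\to i}.$$

For $e=(i,j)$, the second update therefore reads

$$\log m^{t+1}_{i\to e}[x_e]=\sum_{f\in E_i\setminus e}\log m^t_{f\to i}[0]\ +\max_{\substack{S\subseteq\mathcal N(i)\setminus j\\ |S|\le b_i-x_e}}\ \sum_{k\in S}\big(w_{ik}-a^t_{k\to i}\big).$$

The maximum is the sum of the $b_i-x_e$ largest entries of the list $(w_{ik}-a^t_{k\to i})_+$, $k\in\mathcal N(i)\setminus j$, padded with zeros. Subtracting the case $x_e=1$ from the case $x_e=0$ leaves the $b_i$-th largest entry. For $b_i=1$ this is (5). Equation (6) is the logarithm of the belief ratio, and $a^1=0$ is the initialization. ■

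## References

[1] S. Sanghavi, D. Malioutov, and A. Willsky, "Belief propagation and LP relaxation for weighted matching in general graphs," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[2] M. Bayati, D. Shah, and M. Sharma, "Max-product for maximum weight matching: Convergence, correctness, and LP duality," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.

[3] B. Huang and T. Jebara, "Loopy belief propagation for bipartite maximum weight b-matching," in *Proc. AISTATS*, 2007.

[4] S. Sanghavi, "Equivalence of LP relaxation and max-product for weighted matching in general graphs," in *Proc. IEEE Inf. Theory Workshop*, 2007, arXiv:0705.0760.

[5] M. Bayati, C. Borgs, J. Chayes, and R. Zecchina, "Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions," *SIAM J. Discrete Math.*, vol. 25, 2011, arXiv:0709.1190.

[6] G. Even and N. Halabi, "Analysis of the min-sum algorithm for packing and covering problems via linear programming," arXiv:1302.3518.

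[7] S. Park and J. Shin, "Max-product belief propagation for linear programming: Applications to combinatorial optimization," arXiv:1412.4972.

[8] D. Aldous, "The ζ(2) limit in the random assignment problem," *Random Struct. Algorithms*, vol. 18, pp. 381–418, 2001.

[9] S. Sanghavi and D. Shah, "Tightness of LP via max-product belief propagation," arXiv:cs/0508097.

[10] M. Bayati, C. Borgs, J. Chayes, Y. Kanoria, and A. Montanari, "Bargaining dynamics in exchange networks," arXiv:1004.2079.

[11] O. L. Mangasarian, "Uniqueness of solution in linear programming," *Linear Algebra Appl.*, vol. 25, pp. 151–162, 1979.

[12] D. P. Bertsekas, "Auction algorithms for network flow problems: A tutorial introduction," *Comput. Optim. Appl.*, vol. 1, pp. 7–66, 1992.

[13] A. Schrijver, *Theory of Linear and Integer Programming*. Chichester, U.K.: Wiley, 1986.
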